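\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\tr}{Trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\lev}{lev}
\allowdisplaybreaks

\begin{document}
\title{The Actuation Rate Needed to Approximate the\\ Controllability Gramian on Every Time Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At fixed accuracy, a weighted actuator schedule can approximate the controllability Gramian of an $n$-state discrete-time linear system on one prescribed window of length $t$ with an average of $\mathcal O(n/t)$ active actuators per step. We ask how many are needed when one schedule must serve every window of length $t$, as in receding-horizon control. For each time-invariant system that is controllable in $t$ steps, we determine the answer up to a factor that depends only on the accuracy. It is the sum $\theta$ of the leverage scores of the first and last blocks of the controllability matrix. A deterministic polynomial-time algorithm gives a $t$-periodic weighted schedule with relative error $\epsilon$ on all windows of length at least $t$ and with $\mathcal O(\theta/\epsilon^2)$ active actuators on average. There is also such a schedule with at most $\max\{1,\mathcal O(\theta/\epsilon^3)\}$ active actuators at each step. Conversely, an average of $d$ active actuators forces a Gramian distortion of at least $e^{\theta/(8d)}-1$, even if the input matrix may be redesigned at every step. At fixed accuracy, the required rate tends to zero as $t$ grows if and only if all eigenvalues lie on the unit circle. Among such systems, its worst-case order for $t\ge n$ is $n^2/t$.
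\end{abstract}

\section{Introduction}

A large networked system often has more actuators than its communication or power budget allows it to use at once. An actuator schedule decides which of them are active at each time. Since the controllability Gramian determines the energy of every state transfer, a natural goal is a sparse schedule whose Gramian is close to that of the fully actuated system.

Siami, Olshevsky, and Jadbabaie \cite{SOJ} reached this goal through spectral sparsification \cite{BSS}. For a controllable system with $n$ states and a horizon $t\ge n$, their weighted schedule has relative error $\epsilon$ and uses $\mathcal O(n/(\epsilon^2t))$ actuators per step on average. This bound does not involve the dynamics, and it improves as the horizon grows. Later work has treated joint sensor and actuator schedules \cite{SJ}, greedy design under a hard per-step budget \cite{BJT,KSJM}, and sampling times shared by classes of positive or normal systems \cite{Wu}; see the survey \cite{survey}.

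These approximation guarantees concern one time window, fixed in advance. A controller in continuous operation does not know when the next transfer will be requested, and repeating a one-window schedule does not solve its problem. Consider $x(k+1)=\lambda x(k)+u(k)$ with $0<\lambda<1$. One suitably scaled actuation at the last step reproduces the Gramian exactly. If this schedule is repeated with period $t$, a window that begins with the actuation has a Gramian that is too small by the factor $\lambda^{2(t-1)}$. We therefore ask how sparse a schedule can be if it must approximate the Gramian on \emph{every} window of length $t$. To our knowledge, this question has not been studied.

Our main contribution is an answer for each individual system. Let $\W(t)\succ0$ be the full Gramian of the pair $(A,B)$, and put
\[
\theta=\tr\Big(\W(t)^{-1}\big(BB^\top+A^{t-1}BB^\top(A^{t-1})^\top\big)\Big).
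\]
For $\epsilon\le 1/2$, we prove that the least average number $d^*$ of active actuators satisfies
\begin{equation}
\theta/12~\le~d^*~\le~c_1\theta/\epsilon^2,
\label{eq:intro}
\end{equation}
where $c_1$ is an absolute constant. No assumption is made on stability, invertibility, or conditioning, and no logarithmic factor appears. The upper bound is attained by a periodic schedule computed in polynomial time (Theorem~\ref{th:upper}). At rates well below $\theta$, the distortion of the Gramian is exponentially large (Theorem~\ref{th:lower}). We bound $\theta$ in terms of the eigenvalues of $A$ (Theorem~\ref{th:spec}). We also show that, at fixed accuracy, the optimal per-step budget is of order $\max\{1,\theta\}$ (Theorem~\ref{th:peak}).

The closest earlier result is the online row sampling theorem of Cohen, Musco, and Pachocki \cite{CMP}; see \cite{GKPZZ} for a recent development and \cite{VS} for online sensor selection. It approximates all windows that share a starting point. Sliding-window streaming algorithms \cite{BDM} do move the starting point, but they discard and reweight past rows as the window advances, which cannot be done with past actuations. Our construction embeds the responses on all windows in a single space whose leverage is $\mathcal O(\theta)$ per step, and then applies the barrier argument of \cite{CMP} there. The gap between the orders $n/t$ and $n^2/t$ has a scalar antecedent in the interior and endpoint inequalities for exponential sums \cite{BE,Erdelyi}, and in two-sided and one-sided reproducing filters \cite{Ostrovskii}. Other borrowed ideas are credited where they are used.

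{\bf Potential application domains.} A receding-horizon controller solves a transfer problem on a new window at every step, while its network slots may have to be reserved once and for all. Inequality \eqref{eq:intro} gives the order of the number of slots to reserve. Replacing $(A,B)$ by $(A^\top,C^\top)$ and reversing time gives the corresponding results for the sensor schedule of a moving-horizon estimator.

\section{Preliminaries and Definitions}

\subsection{Mathematical Notations}
We write $[m]=\{1,\dots,m\}$, and $[a,b)$ denotes an interval of integers. The Euclidean and operator norms are both written $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. The symbols $\preceq$ and $\dag$ denote the semidefinite order and the pseudo-inverse. Logarithms are natural. Running times count real arithmetic operations and matrix square roots.

The \emph{leverage} of a coordinate $e$ in a subspace $\V\subseteq\R^N$ is
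\[
\max\{\zeta_e^2:\zeta\in\V,\ \|\zeta\|\le1\}.
\]
It equals the $e$-th diagonal entry of the orthogonal projector onto $\V$. Leverages increase with $\V$ and sum to $\dim\V$. The rows $v_e^\top$ of a matrix whose columns form an orthonormal basis of $\V$ are called \emph{coordinate vectors}. They satisfy $\sum_ev_ev_e^\top=I$, and $\|v_e\|^2$ is the leverage of $e$. Every $\zeta\in\V$ has the form $\zeta_e=v_e^\top\xi$ with $\|\xi\|=\|\zeta\|$.

\subsection{Linear Systems and Controllability}
The fully actuated system is
\begin{equation}
x(k+1)=Ax(k)+Bu(k),
\label{eq:sys}
\end{equation}
with $A\in\R^{n\times n}$ and $B=[b_1~\cdots~b_m]\in\R^{n\times m}$. For a horizon $T$, put $\mathcal C(T)=[B~AB~\cdots~A^{T-1}B]$ and $\W(T)=\mathcal C(T)\mathcal C(T)^\top$, with $\W(0)=0$. Then
\begin{align}
\W(T+1)&=A\W(T)A^\top+BB^\top\nonumber\\
&=\W(T)+A^TBB^\top(A^T)^\top.
\label{eq:rec}
\end{align}

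\begin{assumption}
A horizon $t\ge1$ with $\W(t)\succ0$ is fixed throughout. For a controllable system, any $t\ge n$ qualifies.
\end{assumption}

If $B$ is replaced by matrices $\B(k)$, $k\ge0$, the Gramian on the window $[a,a+T)$ is
\begin{equation}
\W_*(a,T)=\!\!\sum_{k=a}^{a+T-1}\!\!A^{a+T-1-k}\B(k)\B(k)^\top(A^{a+T-1-k})^\top.
\label{eq:window}
\end{equation}
As in \cite{SOJ}, a \emph{weighted schedule} consists of scalings $s_j(k)\ge0$, and its active set at time $k$ is $\sigma_k=\{j:s_j(k)>0\}$. We write $\W_s(a,T)$ for \eqref{eq:window} when the columns of $\B(k)$ are $s_j(k)b_j$.

\subsection{Matrix Sparsification}
For an ordered family of vectors $v_1,\dots,v_M$, the \emph{prefix error} of weights $w_e\ge0$ is
\[
\max_{i\le M}\Big\|\sum_{e\le i}(w_e-1)v_ev_e^\top\Big\|.
\]
The first lemma is the online barrier method of \cite[Sec.~4]{CMP}, derandomized by conditional expectations. We prove the form that we need.

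\begin{lemma}
\label{lem:prefix}
Let $\sum_ev_ev_e^\top\preceq I$ and $0<\eta\le1$. A deterministic polynomial-time algorithm finds weights with prefix error at most $\eta$, of which at most $16\eta^{-2}\sum_e\|v_e\|^2$ are nonzero.
\end{lemma}

\begin{proof}
Give zero vectors weight zero and discard them. Put $\delta=\eta/2$ and
\begin{align*}
Y_i^\pm&=\delta I+\sum_{e\le i}\big(\delta\pm(w_e-1)\big)v_ev_e^\top,\\
Z_i&=(2/\delta)\big((Y_i^+)^{-1}+(Y_i^-)^{-1}\big),\\
\Phi_i&=\card\{e\le i:w_e>0\}+\sum_{e>i}v_e^\top Z_iv_e.
\end{align*}
We choose the weights in order so that $Y_i^\pm\succ0$ and $\Phi_i\le\Phi_{i-1}$. The first property bounds the prefix error by $2\delta$. The second bounds the number of nonzero weights by $\Phi_0=4\delta^{-2}\sum_e\|v_e\|^2$.

Let $p=v_i^\top Z_{i-1}v_i$. If $p\ge1$, take $w_i=1$. Both matrices $Y^\pm$ increase, so both properties hold.

If $p<1$, let $w_i$ equal $1/p$ with probability $p$ and zero otherwise. Fix a sign and put $\alpha=v_i^\top(Y_{i-1}^\pm)^{-1}v_i\le\delta p/2$. The variable $g=\delta\pm(w_i-1)$ has mean $\delta$. Its two values satisfy $g_0,g_1\ge-1/p$ and $g_0g_1\ge-2/p$. Hence $1+g\alpha>0$, which gives $Y_i^\pm\succ0$, and
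\[
\mathbf E\,\frac{g}{1+g\alpha}=\frac{\delta+\alpha g_0g_1}{(1+g_0\alpha)(1+g_1\alpha)}\ge0.
\]
By the Sherman--Morrison formula, $\mathbf E\,(Y_i^\pm)^{-1}\preceq(Y_{i-1}^\pm)^{-1}$. The expected increase in the count is $p$, which is the term that leaves the sum. Thus $\mathbf E\,\Phi_i\le\Phi_{i-1}$, and we take the value of $w_i$ with the smaller $\Phi_i$.
\end{proof}

The following form of the Kadison--Singer theorem \cite{MSS} is used only in Section~\ref{sec:peak}.

\begin{lemma}[\cite{KLS}]
\label{lem:KS}
For positive semidefinite matrices $H_1,\dots,H_M$ of rank at most one, there are signs $\varsigma_i\in\{\pm1\}$ with
\[
\Big\|\sum_i\varsigma_iH_i\Big\|\le13\,\Big\|\sum_iH_i^2\Big\|^{1/2}.
\]
\end{lemma}
The constant in \cite{KLS} is $4$. We use $13$ because, for rational inputs, such signs can be found in polynomial time \cite[Thm.~1.1]{EJ}.

\section{The Endpoint Leverage}

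Randomized scheduling in \cite{SOJ} samples the columns of $\mathcal C(t)$ according to their leverage scores. We add these scores over each time step.

\begin{definition}
For $0\le i<T$, let
\[
\tau_i(T)=\sum_{j=1}^m(A^ib_j)^\top\W(T)^\dag A^ib_j.
\]
The \emph{endpoint leverage} is $\theta(T)=\tau_0(T)+\tau_{T-1}(T)$. We write $\theta=\theta(t)$.
\end{definition}

These numbers do not depend on the state coordinates, and $\sum_i\tau_i(T)=\rank\W(T)$. Time invariance gives the following maximum principle.

\begin{lemma}
\label{lem:max}
We have $\theta(t+1)\le\theta$ and $\tau_i(t)\le\theta$ for all $0\le i<t$. In particular, $n\le t\theta$.
\end{lemma}

\begin{proof}
The $j$-th term of $\tau_i(T)$ is the maximum of $(x^\top A^ib_j)^2$ subject to $x^\top\W(T)x\le1$. By \eqref{eq:rec}, if $x$ is feasible for $T+1$, then $x$ and $A^\top x$ are feasible for $T$. Therefore
\[
\max\{\tau_i(T+1),\,\tau_{i+1}(T+1)\}\le\tau_i(T),
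\]
which gives the first claim. The second is trivial for $t=1$. Otherwise, the numbers $\Delta_i=\tau_i(t-1)-\tau_i(t)$, $0\le i\le t-2$, are nonnegative, and their sum is $\rank\W(t-1)-n+\tau_{t-1}(t)\le\tau_{t-1}(t)$. Since $\tau_{i+1}(t)-\tau_i(t)\le\Delta_i$, we get $\tau_i(t)\le\tau_0(t)+\tau_{t-1}(t)$.
\end{proof}

\section{The Uniform Actuator Scheduling Problem}

\begin{definition}
Let $\epsilon\in(0,1)$. A weighted schedule is a \emph{uniform $\epsilon$-approximation} of \eqref{eq:sys} if
\begin{equation}
(1-\epsilon)\W(T)\preceq\W_s(a,T)\preceq(1+\epsilon)\W(T)
\label{eq:goal}
\end{equation}
holds for $T=t$ and every $a\ge0$. Its \emph{rate} is
\[
d=\liminf_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\card(\sigma_k).
\]
The infimum of these rates is denoted by $d^*(t,\epsilon)$.
\end{definition}

The problem of \cite{SOJ} imposes \eqref{eq:goal} only for $a=0$. Under a uniform approximation, every transfer of duration $t$ costs between $(1+\epsilon)^{-1}$ and $(1-\epsilon)^{-1}$ times its fully actuated energy, whenever it starts. The same bounds hold for every systemic metric of \cite{SOJ}, that is, every nonincreasing function of the Gramian that is homogeneous of degree $-1$. We address four questions.
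\begin{itemize}
\item[-] What is $d^*(t,\epsilon)$ for a given system, and can a schedule of comparable rate be found efficiently?
\item[-] How much accuracy is lost at a lower rate?
\item[-] When does a longer horizon reduce the rate?
\item[-] Can the budget be enforced at each step?
\end{itemize}

\section{A Weighted Periodic Actuator Schedule}

\subsection{Deterministic Approach: Embedding All Windows in One Space}

\begin{theorem}
\label{th:upper}
For every $\epsilon\in(0,1)$, Algorithm~\ref{alg} deterministically constructs a $t$-periodic weighted schedule that satisfies \eqref{eq:goal} for all $a\ge0$ and all $T\ge t$. Its rate is at most $c_1\theta/\epsilon^2$, where $c_1$ is an absolute constant. The running time is polynomial in $n$, $m$, and $t$.
\end{theorem}

The quantity $x^\top\W(T)x$ is the energy of the signal $B^\top(A^\top)^kx$ on $[0,T)$. Outside that window the signal may be arbitrarily large. We introduce auxiliary inputs that damp it on both sides at bounded cost, and we show that they create only $\mathcal O(\theta)$ leverage per step.

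The next lemma treats one side. Its auxiliary input enters through the defect operator of dilation theory \cite{NF}, and its damping rule resembles Kleinman's Gramian-based feedback \cite{Kleinman}.

\begin{lemma}
\label{lem:side}
Let $L,R\in\R^{n\times n}$ and $C\in\R^{m\times n}$ satisfy $\|L\|\le1$ and $R^\top R+C^\top C=I$. Put $D=(I-RR^\top)^{1/2}$ and consider
\begin{equation}
Ly_{k+1}=Ry_k+Dp_k,\qquad z_k=Cy_k.
\label{eq:side}
\end{equation}
(a) In the space of all $(z_k,p_k)_{0\le k<t}$ that satisfy \eqref{eq:side} for some $y_0,\dots,y_t$, the leverages of the $z$-coordinates sum to at most $n+2t\|C\|_F^2$.

\noindent(b) For every $g\in\R^n$, there is a sequence $(y_k,p_k)_{k<0}$ that satisfies \eqref{eq:side} for $k<-1$, with $Ry_{-1}+Dp_{-1}=g$ and
\[
\sum_{k<0}\|Cy_k\|^2\le\sum_{k<0}\|p_k\|^2\le\|g\|^2.
\]
\end{lemma}

\begin{proof}
Since $x-x^2\le1-x$ for $0\le x\le1$, we have
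\begin{equation}
R^\top D^2R\preceq C^\top C,\qquad RC^\top CR^\top\preceq D^2.
\label{eq:defect}
\end{equation}

(a) The first inequality gives $\|DRy_k\|\le\|z_k\|$. Hence
\begin{align*}
\|y_{k+1}\|^2&\ge\|Ry_k+Dp_k\|^2\ge\|Ry_k\|^2-2\|z_k\|\|p_k\|\\
&\ge\|y_k\|^2-2\big(\|z_k\|^2+\|p_k\|^2\big).
\end{align*}
If $y_t=0$, it follows that $\|y_k\|^2\le2\|(z,p)\|^2$ for all $k$. The pairs $(z,p)$ obtained with $y_t=0$ form a subspace of codimension at most $n$. In this subspace, the leverage of $z_{k,j}$ is at most twice the squared norm of row $j$ of $C$. These leverages sum to at most $2t\|C\|_F^2$. Passing to the whole space adds a projector of rank at most $n$, and so adds at most $n$ to the sum.

(b) Starting from $g_{-1}=g$, define
\[
y_k=R^\top g_k,\qquad p_k=Dg_k,\qquad g_{k-1}=Ly_k.
\]
Then $Ry_k+Dp_k=g_k$, so the required equations hold. Moreover,
\[
\|p_k\|^2=\|g_k\|^2-\|y_k\|^2\le\|g_k\|^2-\|g_{k-1}\|^2,
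\]
which telescopes. Finally, \eqref{eq:defect} gives $\|Cy_k\|\le\|p_k\|$.
\end{proof}

To apply the lemma, change state coordinates so that $\W(t+1)=I$. This affects neither \eqref{eq:goal} nor $\theta$. Put
\begin{gather*}
F=A^\top,\qquad L=\W(t)^{1/2},\qquad R=LF,\\
C_0=B^\top,\qquad C_1=B^\top F^t,\\
D_0=(I-RR^\top)^{1/2},\qquad D_1=(I-LL^\top)^{1/2}.
\end{gather*}
By \eqref{eq:rec}, $R^\top R+C_0^\top C_0=I$ and $L^\top L+C_1^\top C_1=I$. Also,
\begin{equation}
\|C_0\|_F^2+\|C_1\|_F^2=\theta(t+1)\le\theta.
\label{eq:C}
\end{equation}
For a finite interval $J$, let $\V(J)$ be the space of all $(z_k,p_k,q_k)_{k\in J}$ for which there are sequences $y,y'$ such that, for $k\in J$,
\begin{equation}
\begin{aligned}
Ly_{k+1}&=Ry_k+D_0p_k,\\
Ry'_{k-1}&=Ly'_k+D_1q_k,\\
z_k&=C_0y_k+C_1y'_k.
\end{aligned}
\label{eq:lift}
\end{equation}
The second equation is \eqref{eq:side} with time reversed and with $L$ and $R$ exchanged.

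\begin{algorithm}[t]
{\small
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$A$, $B$, $t$, and $\epsilon$}
\Output{$t$-periodic scalings $s_j(k)$}
Change coordinates so that $\W(t+1)=I$\\
Compute an orthonormal basis of $\V([-t,4t))$ from \eqref{eq:lift}, and let $v_{k,j}$ be the coordinate vector of $z_{k,j}$\\
For $0\le k<t$ and $j\in[m]$, form the stacked vector
$\bar v_{k,j}=3^{-1/2}(v_{k,j};\,v_{k+t,j};\,v_{k+2t,j})$\\
Order these vectors lexicographically, and apply Lemma~\ref{lem:prefix} with $\eta=\epsilon/60$ to get weights $w_{k,j}$\\
\Return $s_j(k)=\sqrt{w_{(-k)\bmod t,\,j}}$
\caption{\small A deterministic periodic schedule for all windows (Theorem~\ref{th:upper}).}
\label{alg}}
\end{algorithm}

\begin{proposition}
\label{prop:lift}
The vectors in line 3 of Algorithm~\ref{alg} satisfy
\begin{equation}
\sum_{k,j}\bar v_{k,j}\bar v_{k,j}^\top\preceq I,\qquad \max_k\sum_j\|\bar v_{k,j}\|^2\le4\theta.
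\label{eq:vbar}
\end{equation}
For any weights with prefix error at most $\epsilon/60$, the schedule in line 5 satisfies \eqref{eq:goal} for all $a\ge0$ and $T\ge t$.
\end{proposition}

\begin{proof}
\emph{Step 1: leverage.} Write $\V=\V([0,t))$ as $\V_0+\V_1$, where $\V_0$ is obtained by setting $y'=q=0$ and $\V_1$ by setting $y=p=0$. Let $\lev_z$, $\lev_p$, and $\lev_q$ be the sums of the leverages over the three groups of coordinates. Since leverages increase with the space,
\begin{align*}
\lev_z\V&=\dim\V-\lev_p\V-\lev_q\V\\
&\le(\dim\V_0-\lev_p\V_0)+(\dim\V_1-\lev_q\V_1)\\
&=\lev_z\V_0+\lev_z\V_1\le2n+2t\theta\le4t\theta.
\end{align*}
The last line uses Lemma~\ref{lem:side}(a), \eqref{eq:C}, and Lemma~\ref{lem:max}.

We now average over translates, as is done for exponential sums in \cite{BE}. Let $0\le k<3t$ and $0\le i<t$. Restricting an element of $\V([-t,4t))$ to $[k-i,k-i+t)$ and translating it gives an element of $\V$ of no larger norm. Thus $\|v_{k,j}\|^2$ is at most the leverage of $z_{i,j}$ in $\V$. Summing over $j$ and averaging over $i$ gives $\sum_j\|v_{k,j}\|^2\le4\theta$, and hence the second bound in \eqref{eq:vbar}. For the first, let $\xi=(\xi_0;\xi_1;\xi_2)$. By Cauchy--Schwarz,
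\[
\sum_{k,j}(\bar v_{k,j}^\top\xi)^2\le\sum_{r=0}^2\sum_{k,j}(v_{k+rt,j}^\top\xi_r)^2\le\|\xi\|^2.
\]

\emph{Step 2: extension.} Fix $x\in\R^n$ and $T\ge t$. We construct a solution of \eqref{eq:lift} on all of $\mathbb Z$ with
\begin{equation}
\begin{gathered}
z_k=B^\top F^kx\quad(0\le k<T),\\
\|(z,p,q)\|^2\le5\,x^\top\W(T)x.
\end{gathered}
\label{eq:ext}
\end{equation}
For $k\ge0$, take $y_k=F^kx$ and $p_k=0$. For $k<0$, use Lemma~\ref{lem:side}(b) with $g=Lx$. This solves the first equation of \eqref{eq:lift}.

Next let $g'=LF^{T-t}x$. The time-reversed form of Lemma~\ref{lem:side}(b) gives $(\hat y_k,q_k)_{k\ge T}$ such that
\begin{gather*}
L\hat y_T+D_1q_T=g',\\
R\hat y_{k-1}=L\hat y_k+D_1q_k\quad(k>T),\\
\sum_{k\ge T}\|C_1\hat y_k\|^2\le\sum_{k\ge T}\|q_k\|^2\le\|g'\|^2.
\end{gather*}
Set $y'_k=\hat y_k-F^{k-t}x$ for $k\ge T$, and $y'_k=q_k=0$ for $k<T$. The second equation of \eqref{eq:lift} holds at $k=T$ by the choice of $g'$, and for $k>T$ because $R=LF$.

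We have $z_k=C_0y_k$ for $k<T$. Since $C_1F^{k-t}=C_0F^k$, we have $z_k=C_1\hat y_k$ for $k\ge T$. Therefore
\[
\|(z,p,q)\|^2\le x^\top\W(T)x+2\|g\|^2+2\|g'\|^2.
\]
The numbers $\|g\|^2$ and $\|g'\|^2$ are the sums of the first and of the last $t$ terms of $x^\top\W(T)x=\sum_{k=0}^{T-1}\|B^\top F^kx\|^2$. This proves \eqref{eq:ext}.

\emph{Step 3: windows.} Extend $w_{k,j}$ periodically in $k$, and put $E_k=\sum_j(w_{k,j}-1)v_{k,j}v_{k,j}^\top$ for $0\le k<3t$. The three diagonal blocks of the prefix bound give
\[
\Big\|\sum_{k=rt}^{rt+i-1}E_k\Big\|\le\frac{\epsilon}{20},\qquad r\in\{0,1,2\},\quad 0\le i\le t.
\]
Let $0\le c<t\le T<2t$. The sum of $E_k$ over $[c,c+T)$ is a signed combination of at most four such sums, so its norm is at most $\epsilon/5$.

Translate the solution \eqref{eq:ext} by $c$ and restrict it to $[-t,4t)$. This gives a vector $\xi$ with $\|\xi\|^2\le5x^\top\W(T)x$ and $v_{c+i,j}^\top\xi=x^\top A^ib_j$ for $0\le i<T$. Hence
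\begin{equation}
\Big|\sum_{i=0}^{T-1}\sum_j(w_{c+i,j}-1)(x^\top A^ib_j)^2\Big|\le\epsilon\,x^\top\W(T)x.
\label{eq:quad}
\end{equation}
By periodicity, \eqref{eq:quad} holds for every integer $c$. For $T\ge2t$, divide $[0,T)$ into pieces with lengths in $[t,2t)$. Apply \eqref{eq:quad} to the piece starting at $i$ with $c+i$ and $F^ix$ in place of $c$ and $x$, and add the results. Thus \eqref{eq:quad} holds for all $T\ge t$. For $c=-(a+T-1)$, it is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Proposition~\ref{prop:lift} gives \eqref{eq:goal}. By Lemma~\ref{lem:prefix} and \eqref{eq:vbar}, one period contains at most $16(60/\epsilon)^2\cdot4t\theta$ actuations. The linear system \eqref{eq:lift} has $\mathcal O((n+m)t)$ unknowns, so each line of the algorithm takes polynomial time.
\end{proof}

\subsection{Feasibility Results}

The converse applies to arbitrary time-varying input matrices, whose columns need not come from $B$. It also allows an arbitrary \emph{distortion} $\kappa$, the ratio between the upper and lower bounds on the Gramian.

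\begin{theorem}
\label{th:lower}
Suppose that matrices $\B(k)$ and numbers $\alpha>0$, $\kappa\ge1$ satisfy
\[
\alpha\W(t)\preceq\W_*(a,t)\preceq\kappa\alpha\W(t)\quad\text{for all }a\ge0.
\]
Then, for every $a\ge t$,
\begin{equation}
N_a:=\sum_{k=a}^{a+t-1}\rank\B(k)~\ge~\frac{t\,\theta}{8\log(1+\kappa)}.
\label{eq:lower}
\end{equation}
In particular, a schedule of rate $d$ has $\kappa\ge e^{\theta/(8d)}-1$.
\end{theorem}

\begin{proof}
Rescale the matrices $\B(k)$ so that $\alpha=1/\kappa$, and assume first that $A$ is invertible. For $X\succ0$ and $Y\succeq0$, let
\[
f(X,Y)=\log\det(I+Y^{1/2}X^{-1}Y^{1/2}).
\]
This function is nonincreasing in $X$. It equals $\log\det(X+Y)-\log\det X$, so it is invariant under a simultaneous congruence of $X$ and $Y$.

Log-determinants with a fixed regularizer are used in \cite{CMP} to sum online leverage scores. Here the regularizer is the moving Gramian of the schedule itself. For $0\le r\le t$, put
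\[
X_r=\W_*(a-t+r,t),\qquad\Psi_r=f(X_r,\W(r)).
\]
Since $\W(r)\preceq\W(t)\preceq\kappa X_r$, the eigenvalues of $X_r^{-1}\W(r)$ lie between $0$ and $\kappa$. In particular, $\Psi_0=0$ and $\Psi_t\le n\log(1+\kappa)$.

Fix $r<t$ and let $M=X_{r+1}+\W(r+1)\preceq2\W(t)$. By \eqref{eq:rec} and the inequality $-\log(1-x)\ge x$,
\begin{align}
&\Psi_{r+1}-f\big(X_{r+1},A\W(r)A^\top\big)\nonumber\\
&\qquad=\log\det M-\log\det(M-BB^\top)\nonumber\\
&\qquad\ge\tr(M^{-1}BB^\top)\ge\tau_0(t)/2.
\label{eq:gain}
\end{align}

Advancing the window adds one term and removes a positive semidefinite term. Thus $X_{r+1}\preceq A(X_r+S)A^\top$, where
\[
S=A^{-1}\B(a+r)\B(a+r)^\top A^{-\top}
\]
has rank $q=\rank\B(a+r)$. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $\W(r)^{1/2}X_r^{-1}\W(r)^{1/2}$. Replacing $X_r$ by $X_r+S$ changes this matrix by one of rank at most $q$. By Weyl's inequalities, the new $i$-th eigenvalue is at least $\mu_{i+q}$ for $i\le n-q$. The remaining eigenvalues are nonnegative. Hence
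\begin{align}
f\big(X_{r+1},A\W(r)A^\top\big)&\ge f(X_r+S,\W(r))\nonumber\\
&\ge\Psi_r-q\log(1+\kappa).
\label{eq:loss}
\end{align}
Add \eqref{eq:gain} and \eqref{eq:loss}, and sum over $r$. Since $\W_*(a,t)\succ0$ forces $N_a\ge n$, we obtain
\begin{equation}
\frac{t\,\tau_0(t)}2\le(n+N_a)\log(1+\kappa)\le2N_a\log(1+\kappa).
\label{eq:half}
\end{equation}

Now reverse time by putting
\begin{gather*}
\tilde A=A^{-1},\qquad\tilde B=A^{t-1}B,\\
\tilde\B(k)=A^{t-1}\B(2a+t-1-k).
\end{gather*}
The new system has the same $\W(t)$ and the same $N_a$, and its $\tau_0(t)$ is the old $\tau_{t-1}(t)$. For $a-t\le c\le a$, its Gramian on $[c,c+t)$ is $\W_*(2a-c,t)$. So \eqref{eq:half} also holds for $\tau_{t-1}(t)$, and adding the two bounds gives \eqref{eq:lower}.

Only the windows starting between $a-t$ and $a+t$ were used. If $A$ is singular, replace it by an invertible $A+\delta I$ and let $\delta\to0$. The hypothesis holds on these finitely many windows with distortion $\kappa+o(1)$, and $\theta$ is continuous because $\W(t)\succ0$. Thus \eqref{eq:lower} holds in general. Summing it over disjoint windows gives the last claim.
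\end{proof}

Taking $\kappa=(1+\epsilon)/(1-\epsilon)$ and using Theorem~\ref{th:upper} gives the main result, which contains \eqref{eq:intro}.

\begin{corollary}
\label{cor:main}
For every system with $\W(t)\succ0$ and every $\epsilon\in(0,1)$,
\[
\frac{\theta}{8\log\frac{2}{1-\epsilon}}~\le~d^*(t,\epsilon)~\le~\frac{c_1\theta}{\epsilon^2}.
\]
\end{corollary}

At fixed accuracy, Algorithm~\ref{alg} is therefore a constant-factor approximation algorithm for the rate. Dropping periodicity, or designing new actuators at every step, can save at most a constant factor.

\begin{remark}
Neither the logarithm in \eqref{eq:lower} nor the factor $\epsilon^{-2}$ can be improved in order for all systems. First, take $A=\lambda$ with $1/2\le\lambda<1$ and $B=1$. Actuate once every $h$ steps with unit scaling, where $h$ divides $t$. Then $d=1/h$, $\theta\ge1-\lambda^2$, and $\kappa=\lambda^{-2(h-1)}\le e^{2\theta/d}$.

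Second, let $A=I$, and let $B$ be the incidence matrix of the complete graph on $n+1$ vertices, viewed as a map into the orthogonal complement of the constant vectors. Then $\theta=2n/t$. Each window defines a spectral sparsifier of the complete graph, which needs $\Omega(n/\epsilon^2)$ edges when $n$ is large in terms of $\epsilon$ \cite[Prop.~4.2]{BSS}.
\end{remark}

\subsection{Tradeoffs}

For a single window, a longer horizon makes the average number of active actuators arbitrarily small. We now determine when this remains true for all windows. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. Put $\nu_i=\min\{|\lambda_i|,|\lambda_i|^{-1}\}$, with $\nu_i=0$ if $\lambda_i=0$.

\begin{theorem}
\label{th:spec}
For every system with $\W(t)\succ0$,
\begin{gather}
\theta\ge\max\Big\{\frac nt,\ \max_i\,(1-\nu_i^2)\Big\},\label{eq:speclow}\\
\theta\le\frac{\pi^2n^2}{2t}+2\sum_{i=1}^n(1-\nu_i).\label{eq:specup}
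\end{gather}
Moreover, for all $t\ge n$, there is a system with all eigenvalues equal to $1$ and $\theta\ge c_2n^2/t$, where $c_2>0$ is an absolute constant.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Lemma~\ref{lem:max} gives $\theta\ge n/t$. If $x\ne0$ and $x^*A=\lambda x^*$, then
\[
\tau_i(t)\ge\frac{\|x^*A^iB\|^2}{x^*\W(t)x}=\frac{|\lambda|^{2i}}{\sum_{k=0}^{t-1}|\lambda|^{2k}}.
\]
Take $i=0$ if $|\lambda|\le1$, and $i=t-1$ otherwise. This gives \eqref{eq:speclow}.

\emph{Upper bound.} We use a theorem of Lachance, Saff, and Varga \cite{LSV}. For each $N\ge1$, there is a polynomial $H$ of degree at most $N$ with $|H|\le1$ on the closed unit disk, $H(1)=0$, and
\[
H(0)=\cos^{N+1}\!\Big(\frac{\pi}{2N+2}\Big)\ge1-\frac{\pi^2}{8(N+1)}.
\]
For $N=0$, the polynomial $H=0$ has these properties. Take $N=\lceil t/n\rceil-1$. Define
\[
\varphi_i(z)=\begin{cases}
H(z/\lambda_i),&|\lambda_i|\ge1,\\[2pt]
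H(\bar\lambda_iz)\,\dfrac{|\lambda_i|}{\lambda_i}\,\dfrac{\lambda_i-z}{1-\bar\lambda_iz},&0<|\lambda_i|<1,\\[6pt]
0,&\lambda_i=0.
\end{cases}
\]
Each $\varphi_i$ is a polynomial of degree at most $N$ that vanishes at $\lambda_i$ and is bounded by $1$ on the disk. Also, $\varphi_i(0)=H(0)\min\{1,|\lambda_i|\}$.

We combine these polynomials in a product of Blaschke--Potapov type. For an $m\times m$ matrix polynomial $G(z)=\sum_kG_kz^k$ and an $n\times m$ matrix $M$, write $M\star G=\sum_kA^kMG_k$. Then $(M\star G)\star G'=M\star(GG')$. Choose $A$-invariant subspaces $\mathbb C^n=U_0\supset\dots\supset U_n=\{0\}$ such that $A$ acts as $\lambda_i$ on the one-dimensional quotient $U_{i-1}/U_i$.

Start with $B_0=B$, and suppose that the columns of $B_{i-1}$ lie in $U_{i-1}$. The subspace $\{u:B_{i-1}u\in U_i\}$ has codimension at most one. Let $\Pi_i$ be the orthogonal projector onto its orthogonal complement, and set
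\[
P_i(z)=I-\Pi_i+\varphi_i(z)\Pi_i,\qquad B_i=B_{i-1}\star P_i.
\]
Since $\varphi_i(A)$ maps $U_{i-1}$ into $U_i$, the columns of $B_i$ lie in $U_i$.

The product $P=P_1\cdots P_n$ thus satisfies $B\star P=0$. Its degree is at most $nN\le t-1$, and $\|P(z)\|\le1$ on the disk. For $G=I-P$, we get $B=\sum_{k<t}A^kBG_k$. The least squared Frobenius norm of a solution $X$ of $\mathcal C(t)X=B$ is $\tau_0(t)$. Therefore
\begin{align*}
\tau_0(t)&\le\sum_k\|G_k\|_F^2=\frac1{2\pi}\int_0^{2\pi}\|I-P(e^{\mathrm i\omega})\|_F^2\,d\omega\\
&\le2\operatorname{Re}\tr\big(I-P(0)\big)\le2\sum_i\big(1-\varphi_i(0)\big).
\end{align*}
The second line uses $\|P\|_F^2\le m$ and the identity $I-P=\sum_iP_1\cdots P_{i-1}(I-P_i)$. It follows that
\[
\tau_0(t)\le\frac{\pi^2n^2}{4t}+2\sum_{|\lambda_i|<1}(1-\nu_i).
\]
For invertible $A$, apply this to $(A^{-1},A^{t-1}B)$. It bounds $\tau_{t-1}(t)$ by the same expression with the sum taken over $|\lambda_i|>1$. That bound extends to singular $A$ by continuity. Adding the two bounds proves \eqref{eq:specup}.

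\emph{The example.} The case $n=1$ follows from \eqref{eq:speclow}, so let $n\ge2$. Take $B=I$ and $A=I+\gamma Z$, where $Z$ is the nilpotent lower shift and $\gamma=n/(2t)\le1/2$. Since $\|A\|\le e^\gamma$,
\[
\log\det\W(t)\le n\log t+n^2.
\]
Put $h=\lceil e^6/\gamma\rceil$ and $T=nh$, so that $t<T\le3e^6t$. Let $K=[b_1~A^hb_1~\cdots~A^{(n-1)h}b_1]$. Column operations replace $A^{ih}$ by $(A^h-I)^i$ and give a triangular matrix, so $\det K=(\gamma h)^{n(n-1)/2}$. We have $\W(T)\succeq\sum_{r=0}^{h-1}A^rKK^\top(A^r)^\top$ and $\det A=1$. Minkowski's determinant inequality gives
\[
\log\det\W(T)\ge n\log h+6n(n-1).
\]
As $h\ge t/n$, we conclude that
\[
\log\frac{\det\W(T)}{\det\W(t)}\ge6n(n-1)-n\log n-n^2\ge n^2.
\]
For $r>t$, we have $\W(r)\succeq I+AA^\top\succeq\frac54I$. So \eqref{eq:rec} gives
\begin{align*}
\log\frac{\det\W(r)}{\det\W(r-1)}&=-\log\det\big(I-\W(r)^{-1}\big)\\
&\le5\tr\big(\W(r)^{-1}\big)\le5\tau_0(t).
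\end{align*}
Summing over $t<r\le T$ yields $\tau_0(t)\ge n^2/(15e^6t)$.
\end{proof}

Together with Corollary~\ref{cor:main}, this gives the following.

\begin{corollary}
Fix $\epsilon\in(0,1)$. For a controllable system, $d^*(t,\epsilon)\to0$ as $t\to\infty$ if and only if all eigenvalues of $A$ have modulus one. For $t\ge n$, the supremum of $d^*(t,\epsilon)$ over such systems with $n$ states and any number of inputs is $\Theta(n^2/t)$.
\end{corollary}

Thus an unknown starting time can cost a factor of order $n$ even when no mode grows or decays exponentially. The sum in \eqref{eq:specup} resembles the sum of $\log|\lambda_i|$ over unstable modes in the data-rate theorem \cite{NE}. Here stable modes count as well, because they forget old inputs.

\section{A Schedule With a Per-Step Budget}
\label{sec:peak}

For a single window, the peak number of active actuators can far exceed the average. If $A=0$ and $B=I$, all $n$ actuators are needed at the last step and none before it \cite{SOJ}. For uniform approximations at fixed accuracy, this gap disappears, apart from the fact that the peak is at least one.

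\begin{theorem}
\label{th:peak}
For every $\epsilon\in(0,1)$, there is a $t$-periodic weighted schedule that satisfies \eqref{eq:goal} for all $a\ge0$ and $T\ge t$, with
\[
\card(\sigma_k)\le\max\{1,\ c_3\theta/\epsilon^3\}\quad\text{for every }k,
\]
where $c_3$ is an absolute constant.
\end{theorem}

\begin{proof}
List the vectors of Proposition~\ref{prop:lift} in order as $\bar v_1,\dots,\bar v_M$. Call the $m$ indices that belong to one time step a block. Put $\delta=\epsilon/420$. It suffices to find weights with prefix error at most $7\delta$ and with the stated number of nonzero weights in each block.

\emph{Step 1: reduction to one matrix inequality.} Consider the space of all $\zeta=(y_0,(z_e),(h_e))$, with $z_e$ and $h_e$ scalar, generated by
\[
y_e=y_{e-1}+\delta^{-1}h_e\bar v_e,\qquad z_e=\tfrac12\bar v_e^\top(y_{e-1}+y_e).
\]
These equations imply
\begin{equation}
\|y_e\|^2-\|y_{e-1}\|^2=2h_ez_e/\delta.
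\label{eq:energy}
\end{equation}
Hence $\|y_e\|^2\le\|\zeta\|^2/\delta$ for all $e$. The coordinate vector $\tilde v_e$ of $z_e$ therefore satisfies $\|\tilde v_e\|^2\le\|\bar v_e\|^2/\delta$. In each block, these squared norms sum to at most $\beta=4\theta/\delta$. Suppose that weights $w_e\ge0$ satisfy
\begin{equation}
\Big\|\sum_e(w_e-1)\tilde v_e\tilde v_e^\top\Big\|\le\delta.
\label{eq:one}
\end{equation}
We claim that their prefix error for the vectors $\bar v_e$ is at most $7\delta$.

Fix a unit vector $x$ and an interval $J$ of indices. On $J$, take $h_e=0$ and $y_{e-1}=y_e=x$. Continue forward with $h_e=-z_e$, and backward with $h_e=z_e$. Each step is solvable, since $z_e$ occurs with coefficient $1+\|\bar v_e\|^2/(2\delta)$. By \eqref{eq:energy}, $\sum_{e\notin J}z_e^2\le\delta$ and $\|y_0\|\le1$. Thus $\|\zeta\|^2\le2+2\delta\le4$. From \eqref{eq:one} and $w_e\ge0$, we get
\[
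\sum_{e\in J}(w_e-1)(\bar v_e^\top x)^2\le4\delta+\delta.
\]
For $J=[M]$, we have $\|\zeta\|^2\le2$, so this sum is also at least $-2\delta$. A prefix is the whole interval minus a suffix, and hence its sum lies between $-7\delta$ and $5\delta$. This proves the claim.

\emph{Step 2: selection within blocks.} We obtain \eqref{eq:one} by the repeated halving used for frames in \cite{NOU,Bownik}. Let $q_0\ge1$ be the least power of two with $252\sqrt{\beta/q_0}\le\delta$. Then $q_0\le\max\{1,c_3\theta/\epsilon^3\}$. If $q_0\ge m$, take all weights equal to one.

Otherwise, let $q\ge2m$ be a power of two. Split each nonzero $\tilde v_e\tilde v_e^\top$ into $\lceil q\|\tilde v_e\|^2/(2\beta)\rceil$ equal rank-one terms. A block then has at most $q/2+m\le q$ terms, and we pad it with zeros. Each block now consists of $q$ vectors of squared norm at most $2\beta/q$.

Suppose that the sum of the current rank-one terms is at most $2I$. Pair the vectors within each block as $(f_i,g_i)$, and let $H_i=(f_i;g_i)(f_i;g_i)^\top$. Then $\|\sum_iH_i\|\le4$ and $\|\sum_iH_i^2\|\le16\beta/q$. Take the signs from Lemma~\ref{lem:KS}. Keep $\sqrt2f_i$ if $\varsigma_i=1$, and keep $\sqrt2g_i$ otherwise. The sum changes by $\sum_i\varsigma_i(f_if_i^\top-g_ig_i^\top)$. This is the difference of the two diagonal blocks of $\sum_i\varsigma_iH_i$, so its norm is at most $104\sqrt{\beta/q}$. The new family has the same form, with $q/2$ in place of $q$.

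Repeat until $q=q_0$. The accumulated change is at most
\[
104\sqrt{\beta/q_0}\,\sum_{r\ge1}2^{-r/2}\le252\sqrt{\beta/q_0}\le\delta.
\]
By induction, this also keeps every intermediate sum below $2I$. Collecting the surviving multiples of each $\tilde v_e\tilde v_e^\top$ gives \eqref{eq:one}, with at most $q_0$ nonzero weights per block.
\end{proof}

By Theorem~\ref{th:lower}, every uniform $\epsilon$-approximation with $\epsilon\le1/2$ has a step with at least $\max\{1,\theta/12\}$ active actuators. The bound of Theorem~\ref{th:peak} is therefore optimal for each system, up to a factor that depends only on $\epsilon$.

\section{Examples}

In both examples the accuracy $\epsilon$ is fixed.

\begin{example}[Consensus network]
Let $A$ be normal and $B=I$. Diagonalizing $A$ gives
\[
\theta=\sum_{i=1}^n\frac{1+\nu_i^{2(t-1)}}{S_i},\qquad S_i=\sum_{k=0}^{t-1}\nu_i^{2k}.
\]
We have $1/S_i=1-\nu_i^2+\nu_i^{2t}/S_i$ and $\nu_i^{2(t-1)}/S_i\le1/t$. So the $i$-th term lies between $\max\{1/t,1-\nu_i\}$ and $2/t+2(1-\nu_i)$. In particular, the sum in \eqref{eq:specup} cannot be reduced in order.

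Now take the model of \cite[Example~2]{SOJ}, with $t=n$ and $A=I-L_G/n$. Here $L_G$ is the Laplacian of a simple graph with average degree $\bar\Delta$. The eigenvalues of $A$ lie between $0$ and $1$, and $\sum_i(1-\nu_i)=\bar\Delta$. Hence
\[
\max\{1,\bar\Delta\}\le\theta\le2+2\bar\Delta.
\]
On one window, a constant average number of leaders suffices for any graph. On all windows, the required number is $\Theta(1+\bar\Delta)$.
\end{example}

\begin{example}[Chain of integrators]
Let $A$ be a single Jordan block with eigenvalue $1$, controlled by one input, and let $t\ge n$. The rows of $\mathcal C(t)$ span the polynomials of degree less than $n$ on $[0,t)$. The norms and endpoint values of the discrete Chebyshev polynomials \cite[Sec.~2.8]{Szego} give
\begin{align*}
\tau_0(t)=\tau_{t-1}(t)&=\sum_{i=0}^{n-1}\frac{(2i+1)\,((t-1)!)^2}{(t+i)!\,(t-1-i)!}\\
&=1-\prod_{i=1}^n\frac{t-i}{t+i-1}.
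\end{align*}
Thus $\theta\sim2n^2/t$ as $t\to\infty$. One long window needs $\Theta(n)$ actuations, whereas a schedule that serves all long windows needs $\Theta(n^2)$ actuations per window.
\end{example}

\section{Concluding Remarks}

The leverage scores of the controllability matrix always sum to $n$, and this sum governs scheduling on one window. For all windows at once, the scores of the first and last blocks take its place. At fixed accuracy, they determine the optimal average and peak numbers of active actuators of each system up to constant factors.

We have not optimized the constants, and those in Theorems~\ref{th:upper} and~\ref{th:peak} are large. We have also not determined whether $\epsilon^{-3}$ is the right dependence for the per-step budget. Finally, the constructions use unrestricted input scalings. Theorem~\ref{th:lower} applies to schedules with bounded scalings as well, but we prove no matching construction for them.

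\begin{thebibliography}{99}
\bibitem{SOJ} M. Siami, A. Olshevsky, and A. Jadbabaie, ``Deterministic and randomized actuator scheduling with guaranteed performance bounds,'' arXiv:1805.00606, 2018.
\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol. 41, 2012.
\bibitem{SJ} M. Siami and A. Jadbabaie, ``A separation theorem for joint sensor and actuator scheduling with guaranteed performance bounds,'' arXiv:2005.03143, 2020.
\bibitem{BJT} L. Ballotta, G. Joseph, and I. R. Thete, ``Pointwise-sparse actuator scheduling for linear systems with controllability guarantee,'' arXiv:2407.12125, 2024.
\bibitem{KSJM} K. P. V. S. Kondapi, C. Sriram, G. Joseph, and C. R. Murthy, ``Sparse actuator scheduling for discrete-time linear dynamical systems,'' arXiv:2407.00385, 2024.
\bibitem{Wu} J. Wu, ``Universal weighted sampling of positive and normal operator orbits,'' arXiv:2610.11888, 2026.
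\bibitem{survey} L. Ballotta, G. Joseph, \emph{et al.}, ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787, 2026.
\bibitem{CMP} M. B. Cohen, C. Musco, and J. Pachocki, ``Online row sampling,'' \emph{Theory of Computing}, vol. 16, no. 15, 2020; arXiv:1604.05448.
\bibitem{GKPZZ} G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, and G. Z\"ocklein, ``An online sparsification algorithm from the book,'' arXiv:2607.23098, 2026.
\bibitem{VS} R. Vafaee and M. Siami, ``Learning-based sensor selection with guaranteed performance bounds,'' in \emph{Proc. American Control Conf.}, 2022.
\bibitem{BDM} V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, and S. Zhou, ``Near optimal linear algebra in the online and sliding window models,'' in \emph{Proc. FOCS}, 2020.
\bibitem{BE} P. Borwein and T. Erd\'elyi, ``Pointwise Remez- and Nikolskii-type inequalities for exponential sums,'' \emph{Math. Ann.}, vol. 316, 2000.
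\bibitem{Erdelyi} T. Erd\'elyi, ``Inequalities for exponential sums,'' \emph{Sb. Math.}, vol. 208, 2017.
\bibitem{Ostrovskii} D. M. Ostrovskii, ``Near-optimal and tractable estimation under shift-invariance,'' arXiv:2411.03383, 2024.
\bibitem{MSS} A. W. Marcus, D. A. Spielman, and N. Srivastava, ``Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem,'' \emph{Ann. of Math.}, vol. 182, 2015.
\bibitem{KLS} R. Kyng, K. Luh, and Z. Song, ``Four deviations suffice for rank 1 matrices,'' \emph{Adv. Math.}, vol. 375, 2020.
\bibitem{EJ} E. Ezeunala and H. Jiang, ``Kadison--Singer in deterministic polynomial time,'' arXiv:2609.17266, 2026.
\bibitem{NF} B. Sz.-Nagy and C. Foia\c{s}, \emph{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, 1970.
\bibitem{Kleinman} D. L. Kleinman, ``Stabilizing a discrete, constant, linear system with application to iterative methods for solving the Riccati equation,'' \emph{IEEE Trans. Autom. Control}, vol. 19, 1974.
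\bibitem{LSV} M. Lachance, E. B. Saff, and R. S. Varga, ``Inequalities for polynomials with a prescribed zero,'' \emph{Math. Z.}, vol. 168, 1979.
\bibitem{NE} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol. 43, 2004.
\bibitem{NOU} S. Nitzan, A. Olevskii, and A. Ulanovskii, ``Exponential frames on unbounded sets,'' \emph{Proc. Amer. Math. Soc.}, vol. 144, 2016.
\bibitem{Bownik} M. Bownik, ``Selector form of Weaver's conjecture, Feichtinger's conjecture, and frame sparsification,'' preprint, 2024.
\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. Amer. Math. Soc., 1975.
\end{thebibliography}

\end{document}
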